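# One Change Point Sets the Price of Adversarial Robustness in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the stochastic performance available to a multiarmed bandit algorithm whose adversarial regret must stay within a given budget. The characterization is an explicit functional, the *envelope*, which depends on when an algorithm plays its suboptimal arms in the stochastic regime. Every algorithm can be wrapped as a black box so that it meets the budget up to a logarithmic factor and has stochastic regret at most its envelope. Conversely, every algorithm that meets the budget when one arm changes its distribution once already pays its envelope. Both statements hold at a finite horizon $T$ for all loss distributions on $[0,1]$, up to a factor $1+\varepsilon$ and a remainder that grows at most as $\ln\ln T$ on each instance. It follows that protection against an arbitrary adversary costs essentially the same as protection against one change point. For every structured stochastic model, adversarial regret $T^{\beta+o(1)}$ turns an attainable logarithmic regret constant $c_0$ into exactly $\beta c_0+(1-\beta)c_{\rm LR}$, where $c_{\rm LR}$ is the Lai–Robbins constant. Finally, Thompson sampling can be made robust at a factor $1+\varepsilon$ and an additive constant per arm, uniformly over Bernoulli instances with means in $[1/4,3/4]$.

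## 1. Introduction

It is by now well understood that one bandit algorithm can have logarithmic regret on stochastic losses and square-root regret on adversarial ones (Bubeck & Slivkins, 2012; Seldin & Slivkins, 2014; Zimmert & Seldin, 2021). A user, however, typically starts from a stochastic algorithm chosen for good reasons. It may encode a prior, exploit a model, or simply work well. Such a user wants to know how much of its performance must be given up for protection against an adversary. The question is visible in the experiments of Seldin & Slivkins (2014). Their robust algorithm matched UCB1, a variant with no adversarial guarantee did better, and they left open whether the better performance can be combined with a guarantee.

We answer this question for all stochastic guarantees at once. The usual regret charges a suboptimal arm $a$ for its total number of plays $N_T(a)$. We show that an adversarial regret budget replaces this charge by

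$$\max_{0\le s\le T}\{N_s(a)+\Gamma_s(a)\},$$

where $\Gamma_s(a)$ is an explicit number of plays that are needed after round $s$, regardless of what was learned before. Designing a robust algorithm is thus equivalent to solving an unconstrained stochastic problem with a modified cost. The price of robustness depends on the timing of exploration: early plays cannot substitute for late ones.

The lower bound uses only environments in which a single arm improves once, so these environments account for the whole price. The characterization also gives the exact trade-off between exploiting a structural model and surviving an adversary who ignores it. With adversarial regret $T^{1/2+o(1)}$, exactly half of the model's asymptotic advantage over the Lai–Robbins bound can be kept. Lastly, it shows that Thompson sampling already explores at the right times, so that its finite-time regret can be kept almost intact.

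Earlier work constructs particular algorithms for the two regimes. Bubeck & Slivkins (2012) and Auer & Chiang (2016) add tests to an elimination scheme. Seldin & Slivkins (2014) and Seldin & Lugosi (2017) add per-arm exploration to EXP3. Tsallis-INF (Zimmert & Seldin, 2021) has the optimal rate in both regimes, and Ito et al. (2022) obtain a variance-dependent stochastic constant of about twice the lower bound. The reduction of Dann et al. (2023) starts from an adversarial algorithm and gives order-optimal stochastic bounds. Jin & Zhou (2026) reach the exact Gaussian Lai–Robbins constant with a penalty linear in the amount of corruption. These results do not say which stochastic guarantees are compatible with robustness. With full information a given policy can be protected at constant cost (Sani et al., 2014), whereas for bandits this is impossible in general (Lattimore, 2015).

Several ingredients of our construction have a history. The separation between an adversarial guarantee and individually tuned exploration rates comes from Seldin & Slivkins (2014). Auer & Chiang (2016) compare arms with a confidence bound on the best mean and let past negative regret pay for rare testing. They and Garivier & Moulines (2011) also use change points in lower bounds. Our exploration rate is the reciprocal of the stake of a mixture of betting strategies (Kelly, 1956; Cover, 1991), whose growth rate is given by the duality of Honda & Takemura (2010). Jin & Zhou (2026) also explore at the reciprocal of a mixture martingale. Feeding a black box from queues of stored observations is due to Joulani et al. (2013).

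## 2. Problem Setting

There are $K\ge2$ arms and a known horizon $T\ge3$. On round $t$ an algorithm $\pi$ plays an arm $A_t$ and sees only its loss $\ell_t=\ell_t^{A_t}\in[0,1]$. Its regret is

$$\mathbb E\Big[\sum_{t=1}^T\ell_t\Big]-\min_a\mathbb E\Big[\sum_{t=1}^T\ell_t^a\Big].$$

**Adversarial regime.** The losses are arbitrary and fixed before the game. The *adversarial regret* is the largest regret in this regime.

**Stochastic regime.** An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$, and the losses $\ell^a_t\sim\nu_a$ are independent. Let $\mu(a)$ be the mean of $\nu_a$, let $\mu^*=\min_a\mu(a)$, and let $\Delta(a)=\mu(a)-\mu^*$. If $N_s(a)$ counts the plays of $a$ by $\pi$ in its first $s$ rounds, the regret is $R(\pi,\nu)=\sum_a\Delta(a)\mathbb E[N_T(a)]$.

**Stochastic regime with one change.** The losses follow an instance $\nu$, except that after a deterministic round $s\ge0$ one arm follows another distribution. This regime contains the stochastic one, and every bound on the adversarial regret applies to it.

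**Notation.** For $0<m<\mu(a)$ let

$$D_a(m)=\max_{\lambda\in[0,1]}\mathbb E_{y\sim\nu_a}\Big[\ln\Big(1-\lambda+\frac{\lambda y}{m}\Big)\Big],\tag{1}$$

and let $D_a(m)=\infty$ for $m\le0$. For $m>0$ this is the least Kullback–Leibler divergence from $\nu_a$ to a distribution on $[0,1]$ with mean at most $m$ (Honda & Takemura, 2010). From (1) we have $0\le D_a(m')-D_a(m)\le\ln(m/m')$ for $0<m'<m$, and $D_a(m)\to\infty$ as $m\to0$. The Lai–Robbins constant (Lai & Robbins, 1985; Burnetas & Katehakis, 1996) is

$$c_{\rm LR}(\nu)=\sum_a\frac{\Delta(a)}{D_a(\mu^*)}.$$

Sums weighted by $\Delta(a)$ run over suboptimal arms. We put $\Lambda=1+\ln T$. The symbols $C$ and $O(\cdot)$ refer to absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line.

## 3. Main Results

Fix a budget $B$. For each suboptimal arm define

$$\kappa(a)=D_a\Big(\mu^*-\frac BT\Big),\qquad \Gamma_s(a)=\frac1{\kappa(a)}\ln\frac{B+T\Delta(a)}{B+s\Delta(a)}.$$

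The *envelope* of an algorithm $\pi$ is

$$\Phi_B(\pi,\nu)=\sum_a\Delta(a)\,\mathbb E\Big[\max_{0\le s\le T}\{N_s(a)+\Gamma_s(a)\}\Big].$$

The choice $s=T$ shows that $\Phi_B\ge R$. Our remainders are expressed through

$$H=\sum_a\frac{\Delta(a)}{\kappa(a)}\le c_{\rm LR}(\nu),$$

which stays bounded as $T$ grows.

Algorithm 1 wraps an arbitrary algorithm $\pi$. Its parameters must satisfy

$$0<\varepsilon\le\tfrac1{20},\qquad \varepsilon^{-2}\sqrt{KT\ln T}\le B\le T.\tag{2}$$

> **Algorithm 1: AUDIT$(\pi,B,\varepsilon)$.**
>
> Let $\omega=K\Lambda/\varepsilon^2$ and $\lambda_j=(1-\varepsilon)^j$ for $0\le j\le J=\lceil\varepsilon^{-1}\ln T\rceil$. Give each arm an empty queue, a score $Y(a)=0$, and accounts $X(a,j)=B$.
>
> For $t=1,\dots,T$:
>
> 1. Compute the baseline $b_t=\big(\sum_{s<t}\ell_s-3B\big)/t$.
> 2. If $b_t>0$, set $\xi_t(a)=\big(\omega+\sum_j\lambda_jX(a,j)/b_t\big)^{-1}$. Otherwise set $\xi_t(a)=0$.
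> 3. With probability $\xi_t(a)$, *audit* arm $a$. That is, play it, append $\ell_t$ to its queue, add $\ell_t-b_t$ to $Y(a)$, and multiply each $X(a,j)$ by $1-\lambda_j+\lambda_j\ell_t/b_t$.
> 4. With the remaining probability, advance $\pi$. While it requests an arm with a nonempty queue, remove the oldest entry and return it to $\pi$. When it requests an arm with an empty queue, play that arm and return the loss to $\pi$. We call this a *direct play*.
> 5. Raise an *alarm* if (i) $\sum_{s\le t}(\ell_s-b_s)>7B\Lambda$, or (ii) $Y(a)<-\varepsilon^2B/K$ for some $a$, or (iii) $\sum_aY(a)>\varepsilon B$.
>
> After an alarm, play the remaining rounds with a fresh copy of Tsallis-INF.

The only property of Tsallis-INF that we use is its adversarial regret bound $4\sqrt{KT}+1$ (Zimmert & Seldin, 2021). The accounts of an arm bet that its loss exceeds the baseline, and audits become rarer as they gain. The queues ensure that an audit costs nothing extra if $\pi$ later asks for that observation.

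### Adversarial Regime

The adversarial guarantee does not depend on the wrapped algorithm.

**Theorem 1.** *For every $\pi$, the adversarial regret of* AUDIT$(\pi,B,\varepsilon)$ *is at most $3B\Lambda/\varepsilon$.*

### Stochastic Regime

Next we show that the wrapper attains the envelope.

**Theorem 2.** *For every $\pi$ and every instance $\nu$, the regret of* AUDIT$(\pi,B,\varepsilon)$ *is at most*

$$(1+O(\varepsilon))\,\Phi_B(\pi,\nu)+O\Big(\frac{K+H}{\varepsilon^2}+H\ln\ln T\Big).$$

We assume nothing about $\pi$, and the best arm need not be unique.

### Stochastic Regime with One Change

The converse states that a robust algorithm pays its own envelope.

**Theorem 3.** *Let $\sqrt T\le B\le T$ and $0<\varepsilon\le1/20$. If $\pi$ has regret at most $B$ in the stochastic regime with one change, then for every instance $\nu$*

$$R(\pi,\nu)\ge(1-3\varepsilon)\,\Phi_B(\pi,\nu)-O\Big(\frac{K+H}{\varepsilon^2}\Big).$$

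Theorems 1–3 form the characterization. Up to the stated errors, a function of $\nu$ bounds the stochastic regret of some algorithm with adversarial regret $B$ if and only if it bounds the envelope of some unrestricted algorithm.

For illustration, fix an instance and take $B=T^{1/2+o(1)}$. A policy that makes $\ln(T)/\kappa(a)$ plays of each suboptimal arm at the outset has an envelope of asymptotically $3/2$ times its regret. A policy that has made $\ln(s)/\kappa(a)$ plays by each round $s$ has the same regret, and its envelope is asymptotically no larger.

A polylogarithmic increase of the budget removes $H$ from the remainder.

**Corollary 4.** *Suppose that $\pi$ has regret at most $W$ in the stochastic regime with one change, where $W\ge\sqrt{KT}$. For every $0<\varepsilon\le1/20$ there is an algorithm $\pi'$, using $\pi$ as a black box, with adversarial regret at most $C_\varepsilon W(\ln T)^{1+1/\varepsilon}$ and*

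$$R(\pi',\nu)\le(1+O(\varepsilon))R(\pi,\nu)+O(K/\varepsilon^2)\quad\text{for all }\nu.$$

No constant here depends on the instance, so the gaps and the number of arms may vary with $T$.

### Structured Stochastic Regime

Fix $K$ and any set $\mathcal F$ of instances, such as a linear, Lipschitz or unimodal model. Call a function $c:\mathcal F\to[0,\infty)$ *attainable* if there are algorithms $\pi_T$, one for each horizon, with

$$\limsup_{T\to\infty}\frac{R(\pi_T,\nu)}{\ln T}\le c(\nu)\quad\text{for all }\nu\in\mathcal F.$$

Call it *$\beta$-attainable* if these algorithms can also have adversarial regret at most $T^{\beta+o(1)}$. The adversary is not bound by the model.

**Theorem 5.** *Let $1/2\le\beta<1$. A function $c$ is $\beta$-attainable if and only if*

$$c=\beta c_0+(1-\beta)c_{\rm LR}$$

*for some attainable $c_0$. In that case the adversarial regret can be made $O(T^\beta\ln^4T)$ for large $T$.*

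In many models the smallest attainable function is the Graves–Lai constant (Graves & Lai, 1997; Combes et al., 2017). For these models, the optimal constant at $\beta=1/2$ is the arithmetic mean of the Graves–Lai and Lai–Robbins constants.

### Thompson Sampling

Finally, we bound the envelope of Thompson sampling (TS) with independent uniform priors.

**Theorem 6.** *Let $\varepsilon$ be sufficiently small and let (2) hold. On every Bernoulli instance with means in $[1/4,3/4]$,*

$$\Phi_B(\mathrm{TS},\nu)\le(1+O(\varepsilon))R(\mathrm{TS},\nu)+C_\varepsilon H.$$

*Consequently, for all $K$ and $T$ there is an algorithm with adversarial regret at most $C_\varepsilon\sqrt{KT}(\ln T)^{3/2+1/\varepsilon}$ whose regret on every such instance is at most $(1+O(\varepsilon))R(\mathrm{TS},\nu)+O(K/\varepsilon^2)$.*

The comparison is with the actual regret of Thompson sampling at the given horizon, for arbitrarily small gaps.

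## 4. Proofs

The proofs follow the order of the statements. Theorem 6 is proved in Appendix B.

### The Adversarial Regime

Let $\sigma$ be the round of the alarm, or $T$ if there is none. The event $\{t\le\sigma\}$ is determined before round $t$. We write $X_t(a,j)$ and $Y_t(a)$ for the values after round $t$.

**Lemma 7.** *Fix an arm $a$. Let $y_t\in[0,1]$ be the loss that an audit of $a$ would return on round $t$. Assume that, given the past, $y_t$ is independent of the randomization on that round. Then, whatever losses the other plays return,*

$$\mathbb E\sum_{t\le\sigma}(\ell_t-y_t)\le\bar B:=2B\Lambda/\varepsilon.$$

*Proof.* Let $V_t=\sum_jX_t(a,j)+\omega Y_t(a)$. An audit of $a$ changes $V$ by $(y_t-b_t)/\xi_t(a)$. Given the past and $y_t$, the expected increment is therefore $y_t-b_t$ if $b_t>0$. Otherwise it is $0\le y_t-b_t$.

The accounts are nonnegative. Rule (ii) gives $\omega Y_\sigma(a)\ge-B\Lambda-\omega\ge-2B\Lambda$. Hence

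$$\mathbb E\sum_{t\le\sigma}(b_t-y_t)\le V_0-\mathbb E[V_\sigma]\le(J+1)B+2B\Lambda.$$

Rule (i) and $\ell_t-b_t\le4B$ give $\sum_{t\le\sigma}(\ell_t-b_t)\le7B\Lambda+4B$. The two bounds add up to at most $B\Lambda(\varepsilon^{-1}+15)\le\bar B$. □

*Proof of Theorem 1.* Apply Lemma 7 to a best arm, with $y_t=\ell_t^a$. The rounds after $\sigma$ add at most $5\sqrt{KT}\le5\varepsilon^2B$. □

### The Stochastic Regime

We need the following properties of (1), which are proved in Appendix A.

**Lemma 8.** *Let $0<m<\mu(a)$, $d=\mu(a)-m$ and $D=D_a(m)$. Let $\lambda$ attain the maximum in (1), and put $f(y)=1-\lambda+\lambda y/m$ and $\eta=\lambda/m$. Expectations below are over $\nu_a$.*

*(a) We have $\mathbb E[1/f]\le1$. The measure $\nu_a^m=\nu_a/f+(1-\mathbb E[1/f])\delta_0$ is a distribution with mean $m$, and $\mathrm{KL}(\nu_a\|\nu^m_a)=D$. Moreover, $\lambda\ge d$ and $D\ge2d^2$.*

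*(b) We have $\ln(1+\eta)\le1+D/d$ and $D/\eta\ge d/(2+2\eta)$.*

*(c) Let $S_i=\sum_{l\le i}\ln f(y_l)$ for independent $y_l\sim\nu_a$. For $0<\varepsilon\le1$, both $\sup_{i\ge0}\{S_i-(1+\varepsilon)Di\}$ and $\sup_{i\ge0}\{(1-\varepsilon)Di-S_i\}$ have expectation at most $(3+D/d)/\varepsilon$.*

When a suboptimal arm $a$ is fixed, we drop it from $\Delta$, $\kappa$ and $\Gamma_s$, and put

$$m=\mu^*-\frac BT,\qquad d=\Delta+\frac BT,\qquad u=\frac1\kappa+\frac1d.$$

The quantities $\Delta u$ sum over the arms to at most $K+H$. We split $\{0,\dots,T\}$ into at most $2/\varepsilon$ intervals, called *cells*, on each of which $\Gamma_s$ varies by at most $\varepsilon\Gamma_0$.

Suppose that $m>0$. By continuity there is $m'\in(0,m)$ with $D_a(m')=(1+\varepsilon)\kappa$. Let $f'$ and $\eta'$ be the corresponding objects of Lemma 8, and put

$$\nu'=\nu_a^{m'},\qquad x=\mu^*-m'.$$

The function $f'/f'(m)$ has the form $1-\lambda+\lambda y/m$ with $\lambda\in[0,1]$. Therefore $\kappa\ge(1+\varepsilon)\kappa-\ln(1+\eta'(m-m'))$. With Lemma 8(b) this gives

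$$x\ge m-m'\ge\frac{\varepsilon\kappa}{\eta'}\ge\frac{\varepsilon d}4e^{-1-2\kappa/d},\qquad\text{so}\qquad\frac{\ln(1+d/x)}\kappa=O\Big(\frac u\varepsilon\Big).\tag{3}$$

The next lemma is used twice, once for the audits and once for an arbitrary robust algorithm.

**Lemma 9.** *Suppose that some plays of $a$ are marked before their losses are seen. Let $\mathbb P'$ be the law of the game in which marked plays draw from $\nu'$ in place of $\nu_a$. Let $E$ be an event determined by the first $t$ rounds, and let $N$ count the marked plays in these rounds. If $\mathbb P'[E]\le\alpha$, then*

$$\mathbb E\Big[\mathbb 1_E\Big(\frac{\ln(1/\alpha)}{(1+\varepsilon)^2\kappa}-N\Big)_+\Big]\le\frac{4u}\varepsilon.$$

*Proof.* The marked losses form an initial segment of an i.i.d. sequence. Let $S_i$ be the partial sums of $\ln f'$ along it. Since $\nu'\ge\nu_a/f'$ as measures, $\mathbb E[\mathbb 1_Ee^{-S_N}]\le\alpha$. By $\ln z\le z$,

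$$\ln\frac1\alpha-(1+\varepsilon)^2\kappa N\le\frac{e^{-S_N}}\alpha+\sup_{i\ge0}\{S_i-(1+\varepsilon)^2\kappa i\}.$$

Both terms on the right are nonnegative. By Lemma 8(c) at level $m'$, their sum has expectation on $E$ at most $1+(3+2\kappa/d)/\varepsilon$. Divide by $(1+\varepsilon)^2\kappa$. □

We now couple AUDIT with $\pi$. Give every arm an i.i.d. list of losses, consumed in the order of play. A direct play happens only when the queue is empty, so $\pi$ receives each list in order. By round $t$ it has received at most $t$ observations. Letting it continue on the same lists until it has received $T$ yields an ordinary run of $\pi$ on $\nu$. The counts $N_s(a)$ refer to this run.

Let $n_t(a)$ be the number of audits of $a$ in the first $t$ rounds. Define

$$r_t=\sum_{s\le t}\Delta(A_s),\qquad M_t=\sum_{s\le t}(\ell_s-\mu(A_s)),\qquad\zeta=2\sqrt{T\ln T}\le2\varepsilon^2B.$$

Let $\tau$ be the first $t\le\sigma$ with $r_t>B$ or $|M_t|>\zeta$, and let $\tau=\sigma$ if there is none. The identity

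$$b_t-\mu^*=(r_{t-1}+M_{t-1}-\mu^*-3B)/t\tag{4}$$

shows that

$$\mu^*-5B/t\le b_t\le\mu^*-B/T\qquad\text{for }t\le\tau.\tag{5}$$

Finally, define three nonnegative random variables:

$$F(a)=\max_{0\le s\le T}\{N_s(a)+\Gamma_s(a)\},$$

$$\mathrm{over}(a)=(n_\tau(a)-\Gamma_0(a))_+,\qquad\mathrm{under}(a)=\max_{0\le s\le\sigma}\{\Gamma_0(a)-\Gamma_s(a)-n_s(a)\}.$$

**Lemma 10.** *The regret of* AUDIT *is at most*

$$(1+O(\varepsilon))\sum_a\Delta(a)\,\mathbb E[F(a)+\mathrm{over}(a)+\mathrm{under}(a)]+O(1).$$

*Proof.* Let $I_t$ indicate that round $t$ is an audit, and let $\bar\xi_t=\sum_a\xi_t(a)\le\varepsilon^2/\Lambda$. For $t\le\sigma$ define the martingales

$$M'_t=\sum_{s\le t}I_s(\ell_s-\mu(A_s)),\qquad M''_t=\sum_{s\le t}(I_s-\bar\xi_s)(b_s-\mu^*).$$

The part of $r_\sigma$ due to audits is

$$r^{\rm au}=\sum_aY_\sigma(a)-M'_\sigma+M''_\sigma+\sum_{t\le\sigma}\bar\xi_t(b_t-\mu^*).\tag{6}$$

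*The good event.* Let $\mathcal G$ be the event that $|M_t|,|M'_t|,|M''_t|\le\zeta$ for all $t\le\sigma$ and that rule (ii) does not fire on any round $t\le\tau$. The three martingales have increments bounded by 1. By Azuma's maximal inequality each violates its bound with probability at most $2T^{-2}$.

For rule (ii), take $\theta=\varepsilon^{-1}\sqrt{K\ln T/T}\le1$. By (5) and $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process $\exp(-\theta Y_t(a)-\theta^2t/\omega)$ stopped at $\tau$ is a supermartingale. We have $\theta^2T/\omega\le1$ and $\theta\varepsilon^2B/K\ge\varepsilon^{-1}\ln T$. Thus a given arm triggers (ii) by round $\tau$ with probability at most $eT^{-20}$. Altogether $T\,\mathbb P[\mathcal G^c]\le1$.

*Alarms.* We claim that on $\mathcal G$ an alarm implies $r_\sigma\ge\varepsilon B/2$. We may assume that $r_\sigma\le B$, so that $\tau=\sigma$. By (5), the sum in rule (i) is at most $2B+5B\Lambda\le7B\Lambda$. The alarm must therefore come from (iii). Now (5) and (6) give

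$$r^{\rm au}\ge\varepsilon B-4\varepsilon^2B-5\varepsilon^2B\ge\varepsilon B/2,$$

as claimed. The conditional regret after an alarm is at most $5\varepsilon^2B$. By Markov's inequality, the total regret is at most $(1+10\varepsilon)\mathbb E[r_\sigma]+1$.

*The case $r_\sigma>B$.* On $\mathcal G$, identity (4) gives $b_t-\mu^*\le r_\sigma/t$ for $t\le\sigma$. By (6) and rule (iii),

$$r^{\rm au}\le\varepsilon B+1+4\varepsilon^2B+\varepsilon^2r_\sigma\le2\varepsilon r_\sigma.$$

Every direct play is a request of $\pi$. Hence $(1-2\varepsilon)r_\sigma\le\sum_a\Delta(a)N_T(a)\le\sum_a\Delta(a)F(a)$.

*The case $r_\sigma\le B$.* On $\mathcal G$ we have $\tau=\sigma$. Let $s\le\sigma$ be the round of the last direct play of $a$, with $s=0$ if there is none. The queue of $a$ is then empty, so every play of $a$ up to round $s$ has been delivered to $\pi$. All later plays of $a$ up to round $\sigma$ are audits. The number of plays of $a$ up to round $\sigma$ is thus at most

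$$N_s(a)+n_\tau(a)-n_s(a)\le F(a)+\mathrm{over}(a)+\mathrm{under}(a).$$

Combining the two cases with $r_\sigma\le T$ on $\mathcal G^c$ proves the lemma. □

It remains to show that the audits are neither too many nor too late. The second fact follows from the adversarial guarantee itself.

**Lemma 11.** *For every suboptimal arm,*

$$\mathbb E[\mathrm{over}(a)+\mathrm{under}(a)]=O\Big(\varepsilon\Gamma_0+\frac{\ln\Lambda}\kappa+\frac u{\varepsilon^2}\Big).$$

*Proof.* If $m\le0$, then $\Gamma_s=0$, and by (5) there are no audits up to round $\tau$. Both variables vanish, so assume that $m>0$.

*Too many audits.* Take $\lambda$ and $f$ from Lemma 8 at level $m$, and let $S_i$ be the partial sums of $\ln f$ over the audits of $a$. Since $\lambda\ge d\ge1/T$, some grid point is $\lambda_j=c\lambda$ with $1-\varepsilon\le c\le1$. By (5), each audit up to round $\tau$ multiplies $X(a,j)$ by at least $1-c+cf\ge f^c$. Writing $n=n_\tau(a)$ and $X=X_\tau(a,j)$, we get $cS_n\le\ln(X/B)$.

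By the definition of $\xi_t(a)$, the expected increment of this account on a round $t\le\tau$ is at most $\mu(a)-b_t\le\Delta+5B/t$. Hence

$$\mathbb E[X]\le BQ,\qquad Q=6\Lambda(1+T\Delta/B),\qquad\ln Q=\kappa\Gamma_0+\ln(6\Lambda).$$

Using $\ln(X/B)\le\ln Q+X/(BQ)$, we obtain

$$(1-\varepsilon)\kappa n\le\frac{\ln Q+X/(BQ)}{1-\varepsilon}+\sup_{i\ge0}\{(1-\varepsilon)\kappa i-S_i\}.$$

Lemma 8(c) now gives the bound on $\mathbb E[\mathrm{over}(a)]$.

*Late audits.* Mark the audits of $a$. Under $\mathbb P'$ they have mean $m'$, while all other plays have mean at least $m'+x$. Since $\xi_t(a)\le1/2$, Lemma 7 applied under $\mathbb P'$ gives $x\,\mathbb E'[\sigma]/2\le\bar B$. Therefore

$$\mathbb P'[\sigma\ge s]\le\alpha_s:=\min\{1,2\bar B/(xs)\},$$

with $\alpha_0=1$. The inequality $1+pq\le\max\{1,p\}(1+q)$ for $p,q\ge0$ yields

$$\frac{\ln(1/\alpha_s)}\kappa\ge\Gamma_0-\Gamma_s-v,\qquad v=\frac1\kappa\ln\Big(1+\frac{2\bar B\Delta}{Bx}\Big).$$

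By (3), $v=O(\kappa^{-1}\ln\Lambda+u/\varepsilon)$. Lemma 9 and $(1+\varepsilon)^{-2}\ge1-2\varepsilon$ show that

$$Z_s=\mathbb 1_{\{\sigma\ge s\}}\big(\Gamma_0-\Gamma_s-2\varepsilon\Gamma_0-v-n_s(a)\big)_+$$

has expectation at most $4u/\varepsilon$. Since $n_s(a)$ is nondecreasing, $\mathrm{under}(a)\le3\varepsilon\Gamma_0+v+\sum_sZ_s$, where the sum runs over the left endpoints of the cells. □

*Proof of Theorem 2.* Substitute Lemma 11 into Lemma 10. Then use $\Gamma_0(a)\le F(a)$ and $\sum_a\Delta(a)\mathbb E[F(a)]=\Phi_B(\pi,\nu)$. □

### The Stochastic Regime with One Change

*Proof of Theorem 3.* If $\mu^*\le B/T$, then $\Phi_B=R$. Otherwise fix a suboptimal arm $a$ and a round $s\le T/2$. Mark all plays of $a$ after round $s$, so that $N=N_T(a)-N_s(a)$. Then $\mathbb P'$ is an environment with one change.

Relative to arm $a$, the algorithm gains at most $s\Delta$ in expectation up to round $s$. Afterwards each play of another arm loses at least $x$. Hence

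$$B\ge-s\Delta+x\,\mathbb E'[T-s-N].$$

The event $E=\{N\le T/4\}$ thus satisfies $\mathbb P'[E]\le\alpha:=4(B+s\Delta)/(Tx)$. Since $Td=B+T\Delta$, inequality (3) gives

$$\frac{\ln(1/\alpha)}{\kappa}\ge\Gamma_s-v,\qquad v=\frac{\ln(2+4d/x)}{\kappa}=O(u/\varepsilon).$$

By Lemma 8(a) and $\ln z\le z^2/(2e)$,

$$\Gamma_s\le\Gamma_0\le\frac{\ln(Td/B)}{2d^2}\le\frac{T^2}{4eB^2}\le\frac T4.$$

So $N>\Gamma_s$ outside $E$, and Lemma 9 yields

$$\mathbb E\big[\big(\Gamma_s-2\varepsilon\Gamma_0-v-N_T(a)+N_s(a)\big)_+\big]\le4u/\varepsilon.$$

This also holds for $s>T/2$, because then $\Gamma_s\le\ln(2)/\kappa\le v$. Applying it at the right endpoints of the cells gives

$$\mathbb E[F(a)-N_T(a)]\le3\varepsilon\Gamma_0+O(u/\varepsilon^2).$$

Use $\Gamma_0\le F(a)$, multiply by $\Delta(a)$, and sum over the arms. □

The remainder $H$ is absorbed by the following lemma.

**Lemma 12.** *Let $W\ge\sqrt T$ and $16W\le B\le T$. If $\pi$ has regret at most $W$ on all stochastic instances, then $H\ln(B/W)\le4R(\pi,\nu)$. If $\nu$ is Bernoulli, the hypothesis is needed only for Bernoulli instances.*

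*Proof.* We may assume that $m>0$. Fix a suboptimal arm and let $n=\mathbb E[N_T(a)]$. If $n>T/2$, then $\kappa\ge2B^2/T^2$ gives $\ln(B/W)/\kappa\le T^2/(4eW^2)\le n$.

Otherwise replace $\nu_a$ by $\nu_a^m$, which is Bernoulli if $\nu_a$ is. Let $p$ and $p'$ be the expectations of $1-N_T(a)/T$ before and after the replacement. Then $p\ge1/2$ and $p'\le W/B$. The data-processing inequality for bandits (Garivier et al., 2019) states that $n\kappa\ge\mathrm{kl}(p,p')$, where $\mathrm{kl}$ is the binary divergence. Finally,

$$\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2\ge\tfrac14\ln(B/W).$$

Multiply by $\Delta(a)/\kappa(a)$ and sum. □

*Proof of Corollary 4.* Let $B=We^{1/\varepsilon^3}(\ln T)^{1/\varepsilon}$. If $B>T$, take $\pi'=\pi$. Otherwise (2) holds, and we take $\pi'=$ AUDIT$(\pi,B,\varepsilon)$. Theorem 1 gives the adversarial bound. Theorems 2 and 3 give the stochastic bound, since by Lemma 12

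$$H(\varepsilon^{-2}+\ln\ln T)=\varepsilon H\ln(B/W)\le4\varepsilon R(\pi,\nu).\qquad\square$$

### The Structured Stochastic Regime

*Proof of Theorem 5.* Let $T$ be large and $\varepsilon=(\ln T)^{-1/3}$. In this proof the asymptotics of the stochastic regret are for a fixed $\nu\in\mathcal F$. The remainders in Theorems 2 and 3 are then $o(\ln T)$.

*Necessity.* Let $\pi_T$ attain $c$ with adversarial regret at most $B=T^{\beta+o(1)}$, where we may assume that $B\ge T^\beta$. For a horizon $n$, let $\pi_n^0$ consist of the first $n$ rounds of $\pi_T$ with $T=\lceil n^{1/\beta}\rceil$. Taking $s=n$ in the envelope and using the continuity of $D_a$, we get

$$\Phi_B(\pi_T,\nu)\ge R(\pi^0_n,\nu)+\big((1-\beta)c_{\rm LR}(\nu)-o(1)\big)\ln T.$$

By Theorem 3 the left side is at most $(c(\nu)+o(1))\ln T$. Since $\ln n\sim\beta\ln T$, the algorithms $\pi^0_n$ attain $c_0=(c-(1-\beta)c_{\rm LR})/\beta$.

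*Sufficiency.* Let $\pi^0_n$ attain $c_0$. Put $n=\lceil T^\beta\ln^4T\rceil$ and $B=T^\beta\ln^2T$. Run $\pi_n^0$ for $n$ rounds, and let $\hat a$ be the arm played on a uniformly random one of them. For the remaining $T-n$ rounds, run AUDIT with budget $B$ around the policy that always requests $\hat a$. By Theorem 1 the second phase has adversarial regret $O(T^\beta\ln^{10/3}T)$, so the total is $O(T^\beta\ln^4T)$.

On $\nu$, the first phase costs at most $(\beta c_0(\nu)+o(1))\ln T$. The arm $\hat a$ is therefore suboptimal with probability at most an instance-dependent multiple of $\ln(T)/n$. By the adversarial bound, this event contributes $o(\ln T)$ to the regret of the second phase.

If $\hat a$ is optimal, the envelope of the constant policy is

$$\sum_a\Delta(a)\Gamma_0(a)\le c_{\rm LR}(\nu)\ln(1+T/B)\le(1-\beta)c_{\rm LR}(\nu)\ln T.$$

Theorem 2 completes the proof. □

## 5. Discussion

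An adversarial regret budget imposes essentially one requirement on stochastic behavior: after each round $s$, arm $a$ must still be played about $\Gamma_s(a)$ times. A single change point forces these plays, and scheduling them by betting makes them sufficient against every adversary. Questions about robust algorithms thereby become questions about the stochastic regime alone, as Theorems 5 and 6 illustrate.

The result has limitations. Unlike EXP3++ and Tsallis-INF, AUDIT needs the horizon and may make an irreversible switch. Its guarantees are in expectation. It exceeds the budget by a logarithmic factor, and in Corollary 4 and Theorem 6 the power of the logarithm depends on $\varepsilon$. The constants are not tuned, and we make no empirical claims. It remains open whether the logarithmic overhead and the $\ln\ln T$ remainder can be removed.

## A. Proof of Lemma 8

**(a)** The objective in (1) is concave. Its derivative is $d/m>0$ at zero and $(1-\mathbb E[1/f])/\lambda$ on $(0,1)$. Hence the maximizer is positive and satisfies $\mathbb E[1/f]\le1$, with equality if $\lambda<1$. For $\lambda=1$ the inequality follows from Fatou's lemma. In particular, $f>0$ almost surely.

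Let $\bar m$ be the mean of $\nu_a^m$. In both cases

$$1=\mathbb E[f/f]=1-\lambda+\lambda\bar m/m,$$

so $\bar m=m$. Mass is added at zero only if $\lambda=1$, and then $\nu_a(\{0\})=0$. The divergence is therefore $\mathbb E[\ln f]=D$, and Pinsker's inequality gives $D\ge2d^2$. Finally, $y^2\le y$ gives $\mu(a)=\int yf\,d\nu^m_a\le m+\lambda$.

**(b)** Put $g=y-m\le1$, so that $f=1+\eta g$. For $0\le z\le\eta$ let

$$\alpha_z=\frac{\eta-z}{\eta(1+z)}\in[0,1].$$

We claim that

$$\frac g{1+zg}\ge\alpha_zg+(1-\alpha_z)\frac g{1+\eta g}.$$

After subtracting $g$ from both sides, this reduces to $\frac{1+\eta g}{1+zg}\le\frac{1+\eta}{1+z}$. That inequality holds because its left side is nondecreasing in $g$.

By (a), $\mathbb E[g/(1+\eta g)]=(1-\mathbb E[1/f])/\eta\ge0$. Integrating over $z$ and taking expectations gives $D\ge d\int_0^\eta\alpha_z\,dz$. The integral equals $(1+1/\eta)\ln(1+\eta)-1$, and it is also at least $\eta/(2+2\eta)$. Both claims follow.

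**(c)** By (b), $Z=\ln f\le L:=1+D/d$. Let $\theta=\varepsilon/(2+L)$. For either sign,

$$e^{\pm\theta Z}-1\mp\theta Z\le\theta^2(2+L)(e^{-Z}-1+Z).$$

For $Z\le0$ this follows by comparing power series. For $0\le Z\le L$ the left side is at most $\theta^2Z^2$, while $e^{-Z}-1+Z\ge Z^2/(2+Z)$.

By (a), $\mathbb E[e^{-Z}-1+Z]\le D$, so $\mathbb E[e^{\pm\theta Z}]\le\exp(\theta D(\varepsilon\pm1))$. By Ville's inequality each supremum exceeds $z$ with probability at most $e^{-\theta z}$. Its expectation is thus at most $1/\theta$. □

## B. Proof of Theorem 6

Thompson sampling draws a value from the posterior of each mean loss and plays the arm with the smallest draw. Non-binary losses, which matter only in the adversarial regime, may be rounded arbitrarily.

Fix a suboptimal arm $a$ and a best arm $a^*$. For the first claim it suffices to prove

$$\mathbb E[F(a)-N_T(a)]\le O(\varepsilon)\,\mathbb E[N_T(a)]+C_\varepsilon/\kappa.\tag{7}$$

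We always have $F(a)-N_T(a)\le\Gamma_0$. This proves (7) if $\varepsilon\Delta\le B/T$, so assume that $h:=\varepsilon\Delta>B/T$. Put $y_\pm=\mu^*\pm h$. The numbers $y_\pm$ and $m$ lie in $[1/5,4/5]$.

### B.1. Posterior tails

Let $\delta(p,y)=\operatorname{sgn}(p-y)\sqrt{\mathrm{kl}(p,y)}$. This function is smooth on $(0,1)^2$ and bounded on $[0,1]\times[1/5,4/5]$. Hence

$$|\delta(p,y)-\delta(\mu,y')|\le C(|p-\mu|+|y-y'|)\tag{8}$$

for $p\in[0,1]$, $\mu\in[1/4,3/4]$ and $y,y'\in[1/5,4/5]$. Also $|\delta(p,y)|\ge\sqrt2|p-y|$. In particular, $\sqrt\kappa=\delta(\mu(a),m)$ lies between $\Delta$ and $C\Delta$.

An arm is in *state* $k\ge1$ if it has been played $k-1$ times. If its total loss is then $S$, put $p_k=(S+1)/k$. Its draw is at most $y$ with probability

$$G_k(y)=\mathbb P[\mathrm{Bin}(k,y)\ge kp_k].$$

Let $z=\sqrt k\,\delta(p_k,y)$. The inequality of Zubkov & Serov (2013) states that $G_k(y)$ is at least the probability that a standard normal variable exceeds $\sqrt2z$. (For $p_k=1$ we have $G_k(y)=e^{-z^2}$ directly.) Together with Chernoff's bound, this gives

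$$\tfrac12e^{-(z+1)^2}\le G_k(y)\le e^{-z^2}\quad(z\ge0),\qquad G_k(y)\ge1-\tfrac12e^{-z^2}\quad(z\le0).\tag{9}$$

Let $\mathcal E$ be the event that the loss lists of both $a$ and $a^*$ satisfy

$$\sqrt k\,|p_k-\mu|\le w_k:=C\sqrt{\ln\frac{2+|\ln(k\kappa)|}\varepsilon}\qquad\text{for all }k\ge1,$$

where $\mu$ is the mean of the arm in question. Apply Hoeffding's maximal inequality on each block $2^i\le k\kappa<2^{i+1}$, $i\in\mathbb Z$. A union bound gives $\mathbb P[\mathcal E]\ge1-\varepsilon$.

We use two properties of $w_k$. First, for fixed $\varepsilon$, the ratio $w_k/\sqrt{k\kappa}$ tends to zero as $k\kappa\to\infty$. Second, for any threshold $v$ depending only on $\varepsilon$,

$$\sum_{k\le v/\kappa}e^{Cw_k^2}\le\sum_{k\le v/\kappa}\frac{C_\varepsilon}{\sqrt{k\kappa}}\le\frac{C_\varepsilon}\kappa.\tag{10}$$

On $\mathcal E$, inequality (8) gives for arm $a$

$$\big|\sqrt k\,\delta(p_k,y_\pm)-\sqrt{k\kappa}\big|\le C\varepsilon\sqrt{k\kappa}+Cw_k.\tag{11}$$

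### B.2. Few early plays

Condition on loss lists for which $\mathcal E$ holds. We first count the rounds on which all draws exceed $y_+$, following Agrawal & Goyal (2013). If all arms other than $a^*$ draw above $y_+$, then with probability $G_k(y_+)$ arm $a^*$ draws below $y_+$ and leaves its state $k$. The expected count is therefore at most

$$\sum_k\frac{1-G_k(y_+)}{G_k(y_+)},$$

evaluated for $a^*$. For this arm, (8) gives $z\le-\sqrt{2k}\,h+Cw_k$. If $k\kappa\ge C_\varepsilon$, then $z\le-\sqrt k\,h$, and by (9) the summand is at most $e^{-kh^2}$. The other terms are bounded by (9) and (10). The whole sum is at most $C_\varepsilon/\kappa$.

Every other play of $a$ has a draw of at most $y_+$. Let $\bar s=\max\{s,B/\Delta\}$. For $s\le T$ we have $\bar s\le T$ and $\bar s\kappa\ge B\Delta\ge1$. By (9) and (11), the constants in

$$k_s=\frac{(1+C\varepsilon)\ln(\bar s\kappa)+C_\varepsilon}\kappa$$

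can be chosen so that arm $a$ has $G_k(y_+)\le1/(\bar s\kappa)$ in every state $k\ge k_s$. Such draws contribute at most $1/\kappa$ expected plays in the first $s$ rounds. Thus

$$\mathbb E[\mathbb 1_{\mathcal E}(N_s(a)-k_s)_+]\le C_\varepsilon/\kappa.$$

Since $\Gamma_s\le\ln(2T/\bar s)/\kappa$, for all $s\le T$ we have

$$k_s+\Gamma_s\le k^+:=\frac{(1+C\varepsilon)\ln(T\kappa)+C_\varepsilon}\kappa.$$

Summing over the right endpoints of the cells gives

$$\mathbb E[\mathbb 1_{\mathcal E}(F(a)-k^+-\varepsilon\Gamma_0)_+]\le C_\varepsilon/\kappa.\tag{12}$$

### B.3. Many plays overall

Call a round *open* if all arms other than $a$ draw above $y_-$. On any other round, the played arm draws at least $h$ below its mean.

In a state $k\ge8\ln(T)/h^2$, an arm with mean $\mu$ has $p_k\ge\mu-h/2$ except with probability $T^{-4}$. When this holds, Hoeffding's inequality gives $G_k(\mu-h)\le T^{-4}$. The expected number of rounds that are not open is therefore $O(K\ln(T)/h^2)$. By (2) and $h>B/T$, this is $O(\varepsilon^4T)$.

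On an open round, arm $a$ is played whenever its draw is at most $y_-$. Condition again on lists satisfying $\mathcal E$, and fix $n>0$. By (9)–(11), the expected number of open rounds that begin with fewer than $n$ plays of $a$ is at most

$$\sum_{k\le n+1}\frac1{G_k(y_-)}\le\frac{C_\varepsilon}\kappa e^{(1+C\varepsilon)n\kappa}.$$

Choose the constants in

$$k^-=\frac{(1-C\varepsilon)\ln(T\kappa)-C_\varepsilon}\kappa$$

so that the right side is at most $\varepsilon T$ at $n=k^-$. If $N_T(a)<k^-$, then each of the $T$ rounds is of one of the two kinds just counted. By Markov's inequality, the event

$$\mathcal E'=\mathcal E\cap\{N_T(a)\ge k^-\}$$

has probability $1-O(\varepsilon)$. This is immediate when $k^-\le0$. In particular, for sufficiently small $\varepsilon$,

$$\frac{\ln(T\kappa)}\kappa\le C\,\mathbb E[N_T(a)]+\frac{C_\varepsilon}\kappa.\tag{13}$$

### B.4. Conclusion

On $\mathcal E'$ we use (12) and $N_T(a)\ge k^-$. Outside $\mathcal E'$ we use $F(a)-N_T(a)\le\Gamma_0$. This gives

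$$\mathbb E[F(a)-N_T(a)]\le k^+-k^-+O(\varepsilon)\Gamma_0+C_\varepsilon/\kappa.$$

Since $\Gamma_0\le k^+$, the right side is at most $(O(\varepsilon)\ln(T\kappa)+C_\varepsilon)/\kappa$. Now (13) proves (7), and with it the first claim.

For the second claim, Thompson sampling has regret at most $W=C\sqrt{KT\ln T}$ on all Bernoulli instances (Agrawal & Goyal, 2013), where we take $C\ge1$. Let $C_\varepsilon\ge\varepsilon^{-2}$ be the constant of the first claim, and define $B$ by

$$\varepsilon\ln(B/W)=C_\varepsilon+\ln\ln T.$$

If $B>T$, use Thompson sampling itself. Otherwise use AUDIT$(\mathrm{TS},B,\varepsilon)$. Theorem 1 gives the adversarial bound. Theorem 2 and the first claim give the stochastic bound, because $(C_\varepsilon+\ln\ln T)H\le4\varepsilon R(\mathrm{TS},\nu)$ by Lemma 12. □
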